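\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\begin{center}
{\bf Gaussian deviations in the Gauss--Markov model:\\
a necessary and sufficient leverage condition}\\[10pt]
{\small\it Claude. Autonomous unpublished manuscript}
\end{center}

{\small\noindent{\sc Abstract:}
We consider the linear model with an arbitrary fixed design and independent
errors having only a bounded variance. We determine the designs for which every
linear contrast can be estimated with the deviations that least squares would
have under Gaussian errors. Let $h(s)$ be the largest share of the information
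on a direction that $s$ observations can carry. At confidence level $1-\eps$,
with $\eps\to0$, Gaussian deviations can be reached up to a constant factor if
and only if $h(c\log\eps^{-1})$ stays away from one for some $c>0$. They can be
reached with the exact constant if and only if $h(\log\eps^{-1})\to0$. No
further condition on the dimension or the sample size is involved, and the
variance need not be known. The basic estimator is the value of a game in which
two players delete observations. We analyze it through PAC-Bayes bounds with
complex perturbations. We also show that the estimator has to depend on the
contrast: even in a balanced one-way layout, any single fit of the model can
have deviations of order $\eps^{-1/4}$.}

\section{Introduction}

The Gauss--Markov theorem describes the precision of least squares in the model
$Y=X\beta+\xi$ from two moments of the errors. At high confidence levels this
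description is misleading. Consider a contrast, by which we mean any linear
form $\ip c\beta$, and let $\sigma$ be the standard error of its least squares
estimate. With Gaussian errors, the deviation exceeded with probability $\eps$
is about $\sigma\sqrt{2\log(\eps^{-1})}$. With independent errors of the same
variance it can be $\sigma/\sqrt{2\eps}$. When $X$ is a column of ones, Catoni
\cite{Cat} showed that the fault lies with the estimator, and that another one
restores the Gaussian deviations together with their constant. We ask for which
designs the same is true.

The answer depends on one function of the design. Write $x_1,\dots,x_n\in\R^p$
for the rows of $X$, and let $h(s)$ be the smallest number such that
\[
\sum_{i\in S}x_ix_i^{\top}\preceq h(s)\sum_{i=1}^n x_ix_i^{\top}
\qquad\text{whenever }|S|\le s .
\]
We call it the joint leverage; $h(1)$ is the largest leverage in the usual
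sense. Put $L=\log(\eps^{-1})$ and let $\eps\to0$. We prove that all contrasts
have estimators with deviations $O(\sigma\sqrt L)$ if and only if
$h(\lfloor cL\rfloor)\le1-c$ for some $c>0$, and estimators with deviations
$(1+o(1))\sigma\sqrt{2L}$ if and only if $h(\lceil L\rceil)\to0$. Both
statements come from non-asymptotic upper and lower bounds that hold for every
design, with numerical constants. They are the counterpart for deviations of
Huber's theorem \cite{Hub} that, for i.i.d.\ non-Gaussian errors, all least
squares contrasts are asymptotically normal if and only if $h(1)\to0$.

In the problem of the mean, an outlier is recognized by comparing it with a
single number. In a general design, deciding whether $Y_i$ is an outlier
requires an estimate of $\ip{x_i}\beta$. This is another contrast, which is
sensitive to other outliers, and the difficulty repeats itself. It cannot be
removed by cleaning the data once and for all, since we will see that in
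general no fit $\widehat\beta$ serves all contrasts. Our estimator follows the
chain of contrasts, passing the weight of deleted observations to the other
ones round after round.

The weights obtained in this way depend on the data, and a union bound over the
possible deletions would cost $\log n$ for each of them. We use a PAC-Bayes
inequality instead. The usual price of that method is the gap between an
estimator and its randomized version, as in \cite[Lemma 4.4]{Cat}. Here we use
the fact that Catoni's function $\log(1+x+x^2/2)$ is the restriction to the
real line of the subharmonic function $\log[(1+|1+z|^2)/2]$. When the deletion
indicators are perturbed in the complex plane, the gap therefore has the
favourable sign, however large the perturbation. Each deletion then has a cost
that does not depend on $n$.

For the mean, the theory is well developed. Lee and Valiant \cite{LV} obtained
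the Gaussian constant without knowing the variance, Lugosi and Mendelson
\cite{LM} treated random vectors, and van Parys and Zwart \cite{VZ} identified
the exact error exponent. Work on heavy-tailed regression
\cite{AC,HS,LM2,SZF,PJL} is mostly concerned with random or well-behaved
covariates, and with a norm of $\widehat\beta-\beta$, for which the rate is
$\sqrt{(p+L)/n}$. Such bounds do not give the rate $\sqrt{L/n}$ of a single
coefficient when $p\gg L$. Single coefficients are studied in \cite{XGL}, for
sub-Gaussian covariates and contaminated errors. On a fixed design one can take
the median of least squares estimates computed on about $L$ blocks. Repeated
use of the theorem of Marcus, Spielman and Srivastava \cite{MSS} provides
suitable blocks when $Lh(1)$ is small. As $h(1)\ge p/n$, this requires
$pL\lesssim n$, whereas our condition allows both $p$ and $L$ to be
proportional to $n$.

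Conditions on $h(s)$ are known under several names: uncertainty principles
\cite{DS,LyV}, erasure robustness \cite{FM}, subset strong convexity
\cite{BJK} and well-spreadness \cite{DNS,CD}. The last two papers study how far
well-spreadness is sufficient and necessary for recovering $\beta$ under
oblivious outliers. Their noise is symmetric and their loss is a norm of the
whole vector. Our errors may be skewed, so that truncation creates a bias, and
this bias has to stay of the order of the standard error of the contrast. We
know of no earlier characterization of the designs for which this is possible.

\section{Joint leverage and minimax deviations}

Let $H=H_1\times\dots\times H_n$ be a product of finite-dimensional Euclidean
spaces and let $V\ne\{0\}$ be a linear subspace of $H$. The reader may keep in
mind the case $H_i=\R$. The general case allows for clusters of dependent
observations. The model $\mathcal A_v$ consists of the distributions of
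\[
Y=\theta+\xi,\qquad\theta\in V,
\]
where the components $\xi_i\in H_i$ are independent and centered, and
$\E\ip x{\xi_i}^2\le v|x|^2$ for all $x\in H_i$. They need not have the same
distribution.

A contrast can be written $\ip u\theta$ with $u\in V$. Its least squares
estimate $\ip uY$ has variance at most $v|u|^2$. If $V$ is the range of a
matrix $X$ of full column rank, $\ip c\beta$ corresponds to
$u=X(X^\top X)^{-1}c$, and $|u|^2=c^\top(X^\top X)^{-1}c$.

Let $P$ be the orthogonal projection on $V$. For $S\subset\{1,\dots,n\}$ let
$\Pi_S$ be the projection on the components in $S$, and write
$\Pi_i=\Pi_{\{i\}}$. For any integer $s\ge0$, the joint leverage is
\[
h(s)=\max\bigl\{|\Pi_S\theta|^2:\theta\in V,\ |\theta|=1,\ |S|\le s\bigr\}
=\max_{|S|\le s}\|P\Pi_S\|^2 .
\]
It is non-decreasing and subadditive, with $h(0)=0$ and $h(n)=1$.

Throughout, $0<\eps\le1/20$ and $L=\log(\eps^{-1})$. The letter $C$ stands for
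numerical constants, which may change from line to line. Let $\Delta(u)$ be the
infimum of the numbers $\Delta$ for which some estimator $T$ satisfies
$\mathbb P(|T-\ip u\theta|>\Delta)\le\eps$ in the whole model $\mathcal A_1$.
We will compare
\[
M=\sup_{u\in V,\,|u|=1}\frac{\Delta(u)}{\sqrt{2L}}
\qquad\text{with}\qquad
\Lambda=\min_{s\ge0}\Bigl\{\frac L{s+1}+\log\frac1{1-h(s)}\Bigr\}.
\]

\begin{thm}\label{main}
For every design and every $\eps\le1/20$,
\begin{equation}\label{coarse}
C^{-1}e^{\Lambda/20}\le M\le Ce^{C\Lambda}.
\end{equation}
Moreover
\begin{equation}\label{fine}
M^2\ge1+\frac{\min(\Lambda,1)^3}C-\frac C{\sqrt L},
\qquad\text{and}\qquad
M^2\le1+C\sqrt\Lambda+\frac CL\quad\text{if }\Lambda\le1 .
\end{equation}
\end{thm}

\begin{cor}\label{iff}
Consider any sequence of designs and of levels $\eps\to0$.
\begin{enumerate}
\item $M$ is bounded if and only if there is $c>0$ such that
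$h(\lfloor cL\rfloor)\le1-c$ along the sequence.
\item $M\to1$ if and only if $h(\lceil L\rceil)\to0$.
\end{enumerate}
In both cases the deviations in question are reached by estimators that do not
use the value of $v$.
\end{cor}

The proofs are in Section \ref{pmain}. For the mean, $h(s)=s/n$, and the second
condition reads $L=o(n)$, as in \cite[Proposition 2.4]{Cat}. For a one-way
layout with $k$ observations in each group, $h(s)=\min(s/k,1)$, whatever the
number of groups.

Suppose next that $X$ is a typical $n\times p$ matrix of independent standard
normal entries. The extreme singular values of such a matrix with $N$ rows
satisfy $s_{\max}\le\sqrt N+\sqrt p+t$ and $s_{\min}\ge\sqrt N-\sqrt p-t$, each
with probability at least $1-e^{-t^2/2}$ \cite{DSz}. A union bound over the
sets $S$ shows that $h(\lfloor cn\rfloor)\le1-c$ for some $c>0$ when $p/n$
stays away from one, and that $h(s)\to0$ when $p+s=o(n)$. Thus with $p=0.99\,n$
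every coefficient can be estimated with sub-Gaussian deviations down to
$\eps=e^{-n}$. The constant is the Gaussian one as soon as $p+L=o(n)$ and
$\eps\to0$.

\section{An estimator defined by a deletion game}

Let $u\in V$ and let $S_0,S_1,\dots$ be sets of at most $s$ observations, where
$h(s)<1$. Define
\begin{equation}\label{rec}
u_0=u,\qquad u_{k+1}=P\Pi_{S_k}u_k,\qquad
w=\sum_{k\ge0}(I-\Pi_{S_k})u_k .
\end{equation}
In round $k$, the weights $u_k$ are applied to the observations outside $S_k$.
What is left is a new contrast $u_{k+1}$, which goes to the next round. Since
$|u_k|\le h(s)^{k/2}|u|$, the series converges. For $\theta\in V$ we have
$\ip{(I-\Pi_{S_k})u_k}\theta=\ip{u_k-u_{k+1}}\theta$, so that
\begin{equation}\label{unb}
\ip w\theta=\ip u\theta,\qquad\theta\in V .
\end{equation}
When all the $S_k$ are equal to $S$, this is the classical Neumann series for
missing data \cite{DS}, and $\ip wY$ is the least squares estimate computed
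without $S$.

We let two players choose the sets. Fix an integer $m\ge1$ with $h(2m)<1$. In
round $k$ the first player deletes a set $S_k^-$, then the second deletes a set
$S_k^+$. These sets may be empty. Deletions are permanent, so that
$S_k=\bigcup_{l\le k}(S_l^-\cup S_l^+)$, and each player may delete at most $m$
distinct observations in the whole game. Given data $y\in H$, the first player
wants $\ip wy$ to be small and the second wants it to be large. Our estimator
is the value
\[
T_m(u,y)=\lim_{K\to\infty}\ \min_{S_0^-}\max_{S_0^+}\cdots
\min_{S_K^-}\max_{S_K^+}\ \sum_{k=0}^K\ip{(I-\Pi_{S_k})u_k}y .
\]
The term of index $k$ is at most $h(2m)^{k/2}|u||y|$ in absolute value. Hence
the limit exists and is continuous in $(u,y)$. Like a trimmed mean, the
estimator has $m$ as its only parameter and is positively homogeneous in $y$.

We state its deviation bound for several contrasts at once, because this will
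be needed to get the exact constant for a single one.

\begin{prop}\label{game}
Assume that $\gamma=1-h(9m)>0$. Let $A:H\to\R^d$ be linear and put
$\Gamma=APA^*$. For any distribution in $\mathcal A_v$, the following holds
with probability at least $1-\eps$. For all unit vectors $x\in\R^d$ and all
$Y'\in H$ differing from $Y$ in at most $m/2$ components,
\[
\bigl|T_m(PA^*x,Y')-\ip x{A\theta}\bigr|
\le C\gamma^{-52}\eps^{-26/m}\sqrt{v\bigl(\Tr\Gamma+m\|\Gamma\|\bigr)} .
\]
In particular, if $\widehat a$ is the minimizer of least norm of
$a\mapsto\sup_{|x|=1}|T_m(PA^*x,Y')-\ip xa|$, then $|\widehat a-A\theta|$ is at
most twice the right-hand side.
\end{prop}

The proof is in Sections \ref{pert} and \ref{pgame}. With $d=1$,
$m=\lceil L\rceil$ and $\gamma$ bounded below, the bound is of order
$|u|\sqrt{vL}$, and it survives the arbitrary corruption of $m/2$ observations.
For general $d$, the matrix $v\Gamma$ bounds the covariance of the least
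squares estimate of $A\theta$. The result thus extends to linear models the
form of bound obtained in \cite{LM} for the mean of a random vector.

\section{Reaching the Gaussian constant}

In this section we fix $u\in V\setminus\{0\}$ and an integer $s$ such that
\begin{equation}\label{small}
s\ge18L\qquad\text{and}\qquad h=h(s)\le1/4 .
\end{equation}
We first spread the weights, by the iteration of Lyubarskii and Vershynin
\cite{LyV}. Apply \eqref{rec}, taking for $S_k$ the $s$ components of $u_k$ of
largest norm. The other components have norm at most $|u_k|/\sqrt s$. We obtain
a non-random vector $w$ that satisfies \eqref{unb} and
\begin{equation}\label{flat}
|u|\le|w|\le\frac{|u|}{1-\sqrt h}\le(1+2\sqrt h)|u|,
\qquad\max_i|w_i|\le\frac{2|u|}{\sqrt s}.
\end{equation}
Put $\eta_i=\ip{w_i}{\xi_i}$ and $\sigma=|w|\sqrt v$. The $\eta_i$ are
independent and centered, $\sum_i\E\eta_i^2\le\sigma^2$, and
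$\ip wY=\ip u\theta+\sum_i\eta_i$.

To estimate the vector $\eta$, consider the map
$Ay=(\ip{w_i}{y_i})_{i\le n}$. Here
\[
\Tr\Gamma=\sum_i|P\Pi_iw|^2\le h|w|^2,\qquad
\|\Gamma\|\le\max_i|w_i|^2\le4|w|^2/s .
\]
Let $\widehat a$ be given by Proposition \ref{game} with $m=\lceil L\rceil$, so
that $9m\le s$ and $\gamma\ge3/4$. Put $\widehat\eta=AY-\widehat a$. For some
numerical constant $C_0$, with probability at least $1-\eps$,
\begin{equation}\label{pilot}
|\widehat\eta-\eta|\le\delta\sigma,\qquad\text{where }
\delta=C_0\bigl(\sqrt h+\sqrt{L/s}\bigr).
\end{equation}
Neither $\widehat\eta$ nor $\delta$ depends on $v$. We write
$\alpha=\sqrt{2L}$.

\subsection{Known variance}

Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ be Catoni's influence
function, and let $g(x)=x-\psi(x)$, as in \cite[Section 7.3]{Cat}. We correct
the linear estimate by setting
\[
\widehat T=\ip wY-\frac\sigma\alpha\sum_{i=1}^n
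g\bigl(\alpha\widehat\eta_i/\sigma\bigr).
\]
Put $x_i=\alpha\eta_i/\sigma$ and $\widehat x_i=\alpha\widehat\eta_i/\sigma$.
Then
\[
\frac\alpha\sigma\bigl(\widehat T-\ip u\theta\bigr)
=\sum_i\psi(x_i)+\sum_i\bigl[g(x_i)-g(\widehat x_i)\bigr].
\]
Since $\E\prod_i(1\pm x_i+x_i^2/2)\le e^L$, with probability at least $1-2\eps$
both sums $\sum_i\log(1\pm x_i+x_i^2/2)$ are at most $2L$. As
$\pm\psi(x)\le\log(1\pm x+x^2/2)$, this gives $|\sum_i\psi(x_i)|\le2L$. Adding
the two inequalities also gives $\sum_i\log(1+x_i^4/4)\le4L$. Now
\[
g'(x)=\frac{x^2}{2+2|x|+x^2},\qquad
g'(x)^2\le\frac{x^4}{4+x^4}\le\log\Bigl(1+\frac{x^4}4\Bigr),\qquad
|g''|\le\frac14 .
\]
When \eqref{pilot} holds as well, Taylor's formula and the Cauchy--Schwarz
inequality show that
$\sum_i|g(x_i)-g(\widehat x_i)|\le2\sqrt L\,\alpha\delta+\alpha^2\delta^2/8$.
The error of $\widehat T$ is then at most
$(1+\sqrt2\,\delta+\delta^2/8)\alpha\sigma$. With \eqref{flat}, this proves the
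following result.

\begin{prop}\label{known}
Under condition \eqref{small}, for any distribution in $\mathcal A_v$, with
probability at least $1-3\eps$,
\[
|\widehat T-\ip u\theta|\le
\Bigl(1+C\sqrt{h(s)}+C\sqrt{L/s}\Bigr)|u|\sqrt{2vL}.
\]
\end{prop}

\subsection{Unknown variance}

We now intersect intervals attached to all possible values of $\sigma$, in the
spirit of Lepski's method as used in \cite[Section 3]{Cat}. We arrange for
these intervals to meet always, which avoids the loss of a factor two.

Put $L_1=(1+1/L)[L+2\log(2L)]$. Let $\mathcal C$ be the set of $x\in\R^n$ such
that $\sum_i\log(1+\alpha^2x_i^2)\le3L$ and such that, for both signs and all
$t\in(0,1)$,
\begin{equation}\label{typ}
\sum_i\log\bigl[1-t+t(1\pm\alpha x_i)^2\bigr]\le(1+2t)L_1 .
\end{equation}
Call a pair $(\tau,x)\in(0,\infty)\times\R^n$ \emph{plausible} if
$x/\tau\in\mathcal C$ and $|x-\widehat\eta|\le\delta\tau$.

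\begin{lemma}\label{plaus}
With probability at least $1-5\eps$, $\eta/\sigma\in\mathcal C$. If
$\delta\le1/4$, there is a number $\kappa\le1+C\sqrt\delta+C(\log L)/L$,
depending only on $\delta$ and $L$, such that any two plausible pairs satisfy
\[
\Bigl|\sum_ix_i-\sum_ix_i'\Bigr|\le\kappa\alpha(\tau+\tau').
\]
\end{lemma}

The proof is in Section \ref{pplaus}. When $\delta\le1/4$, define
\[
\widetilde T=\ip wY-\inf\Bigl\{\sum_ix_i+\kappa\alpha\tau:
(\tau,x)\text{ is plausible}\Bigr\},
\]
with $\widetilde T=\ip wY$ if there is no plausible pair. With probability at
least $1-6\eps$ the pair $(\sigma,\eta)$ is plausible. By the lemma, the
infimum is then within $\kappa\alpha\sigma$ of $\sum_i\eta_i$. When
$\delta>1/4$ a constant factor is harmless, and we take
$\widetilde T=T_{\lceil L\rceil}(u,Y)$. This extends the theorem of Lee and
Valiant \cite{LV} to linear models.

\begin{prop}\label{unknown}
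The estimator $\widetilde T$ does not depend on $v$. Under condition
\eqref{small}, for any $v>0$ and any distribution in $\mathcal A_v$, with
probability at least $1-6\eps$,
\[
|\widetilde T-\ip u\theta|\le
\Bigl(1+Ch(s)^{1/4}+C(L/s)^{1/4}+C\frac{\log L}L\Bigr)|u|\sqrt{2vL}.
\]
\end{prop}

\section{Lower bounds}

\subsection{Lower bound for arbitrary estimators}

Under Gaussian errors, the information available to tell $\theta$ from
$-\theta$ is measured by $|\theta|^2$. Under a variance constraint, a large
shift of one observation is worth much less than its square, and the relevant
quantity is
\[
\mathcal I(\theta)=\sum_{i=1}^n\log\bigl(1+|\theta_i|^2\bigr).
\]
For one observation this is the known extremal Hellinger affinity \cite{Nis,VZ}.

\begin{prop}\label{two}
Let $\theta\in V\setminus\{0\}$. If $\mathcal I(\theta)\le L/4$, or if
$\mathcal I(\theta)/2+|\theta|<L-\log2$, then
$\Delta(\theta/|\theta|)\ge|\theta|$.
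\end{prop}

For real observations, the first case is proved with i.i.d.\ Student errors.
The lower bound in \eqref{coarse} therefore holds even if the errors are
identically distributed and their distribution is known.

\subsection{Lower bound for estimators based on a single fit}

Least squares has poor deviations in every design. To see this, take $H_i=\R$
and $|u|=1$, and adapt \cite[Proposition 6.2]{Cat} by letting $u_i\xi_i$ take
each of the values $\pm(2\eps)^{-1/2}$ with probability $\eps u_i^2$, and the
value $0$ otherwise. Exactly one of these terms is non-zero with probability at
least $2\eps(1-2\eps)>\eps$.

One might hope to replace least squares by a robust fit $\widehat\beta$, and to
estimate each contrast by $\ip c{\widehat\beta}$. This fails in general, even
though we ask for a guarantee on one contrast at a time.

\begin{prop}\label{plug}
Consider the one-way layout $Y_{j,a}=\beta_j/\sqrt k+\xi_{j,a}$, where
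$j\le p$, $a\le k$ and $p\ge50/\eps$. Suppose that an estimator
$\widehat\beta$, which may depend on $\eps$, satisfies
$\mathbb P(|\ip c{\widehat\beta-\beta}|>\Delta)\le\eps$ for each unit vector
$c$ and each distribution in $\mathcal A_1$. Then $\Delta\ge\eps^{-1/4}/40$.
\end{prop}

The bound holds however large $k$ is. When $k\gg L\gg1$, Proposition
\ref{known} estimates each $\ip c\beta$ with deviation $(1+o(1))\sqrt{2L}$.

\section{Proofs}

\subsection{Complex perturbations of a sequence of deletions}\label{pert}

We keep the notation of Proposition \ref{game}, and put $h=h(9m)$ and
$\sigma^2=\|\Gamma\|+\Tr\Gamma/m$. A \emph{scenario} consists of a unit vector
$x\in\R^d$ and a non-decreasing sequence $(S_k)$ of sets with at most $2m$
elements. It defines vectors $u_k$ through \eqref{rec}, with $u_0=PA^*x$.

We complexify $H$ and $\R^d$. The scalar product is extended bilinearly, and
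$|\cdot|$ is the Hermitian norm. Real operators keep their norms.

Fix an integer $N\ge8$ and put $R=1+1/N$ and $q=N^{-2}$. Consider the parameter
\[
\omega=\bigl(\widetilde x,(t_i,\zeta_i)_{i\le n}\bigr),\qquad
\widetilde x\in\mathbb C^d,\quad t_i\in\{0,\dots,N-1,\infty\},\quad
\zeta_i\in\mathbb C,\ |\zeta_i|=R .
\]
For $0\le k<N$ it defines
\[
D_{k,i}=\zeta_i\mathbf 1(t_i\le k),\quad D_k=\sum_iD_{k,i}\Pi_i,\quad
U_0=PA^*\widetilde x,\quad U_{k+1}=PD_kU_k .
\]
Under the \emph{prior} $\pi$ all the coordinates of $\omega$ are independent.
The vector $\widetilde x$ has a density proportional to
$\exp(-m|\widetilde x|^2)$, each $\zeta_i$ is uniform on its circle, and $t_i$
takes each finite value with probability $q/N$.

To a scenario we associate a \emph{posterior} $\rho$, which is again a product
measure. Let $S=S_{N-1}$. The distribution of $\widetilde x$ is translated by
$x$. For $i\in S$, we set $t_i=\min\{k:i\in S_k\}$, and $\zeta_i$ follows the
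harmonic measure of the disc of radius $R$ seen from the point $1$. Its density
with respect to the uniform measure is $(R^2-1)/|\zeta-1|^2$. For $i\notin S$,
the pair $(t_i,\zeta_i)$ keeps its prior distribution.

\begin{lemma}\label{sub}
The relative entropy satisfies $\mathcal K(\rho,\pi)\le m+8m\log N$. Moreover,
let $\varphi=\log(c+\sum_l|p_l|^2)$, where $c>0$ and the $p_l$ are finitely
many complex polynomials in $\widetilde x$ and the $D_{k,i}$. Then
$\int\varphi\,d\rho$ is at least the value of $\varphi$ at the point
\begin{equation}\label{center}
\widetilde x=x,\qquad D_k=\Pi_{S_k}\quad(0\le k<N).
\end{equation}
At this point $U_k=u_k$ for all $k\le N$.
\end{lemma}

\begin{proof}
The translation of $\widetilde x$ contributes $m|x|^2=m$ to the entropy. For
$i\in S$, the time $t_i$ contributes $\log(N/q)=3\log N$. On the circle we have
$|\zeta-1|=|R^2-\zeta|/R$, and $\log|R^2-\zeta|$ is harmonic on a neighbourhood
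of the disc. Hence $\zeta_i$ contributes
\[
\log(R^2-1)-2\log\frac{R^2-1}R=\log\frac{(N+1)^2}{2N+1}\le\log N .
\]
As $|S|\le2m$, the first claim follows.

Now fix the times $t_i$. The $p_l$ become polynomials in
$(\widetilde x,\zeta)$, so $\varphi$ is continuous, bounded below, and
subharmonic on $\mathbb C$ in each of these variables. Integrating a
subharmonic function against a rotation invariant distribution gives at least
its value at the center. Integrating it against the harmonic measure seen from
$1$ gives at least its value at $1$. Treating the variables one at a time, we
bound the integral below by the value at $\widetilde x=x$,
$\zeta_i=\mathbf 1(i\in S)$. This is the point \eqref{center}, whatever the
times $t_i$ for $i\notin S$.
\end{proof}

The Gaussian perturbation of the direction $x$ is a complex version of that of
Catoni and Giulini \cite{CG}. The perturbation of the deletions affects about
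$qn$ observations, which may be far more than $h(9m)$ controls. The next lemma
shows that the vectors $U_k$ decrease nevertheless.

\begin{lemma}\label{decay}
For any scenario and any $k\le N$,
\[
\int|U_k|^2d\rho\le e^2\sigma^2\min\bigl\{1,\ e\,h^k+N^{-14m-2}\bigr\}.
\]
\end{lemma}

\begin{proof}
We have $\int|U_0|^2d\rho=\ip x{\Gamma x}+\Tr\Gamma/m\le\sigma^2$. Also
$|U_k|\le R^k|U_0|$ and $R^{2k}\le e^2$, which gives the first bound.

For $i\notin S$, generate $t_i$ from a uniform time $t_i'\in\{0,\dots,N-1\}$
and an independent Bernoulli variable $b_i$ of parameter $q$, setting
$t_i=t_i'$ if $b_i=1$ and $t_i=\infty$ otherwise. Condition on $\widetilde x$,
on $(\zeta_i)_{i\in S}$ and on the $t_i'$. In the rest of the proof, $\E$ is
the expectation over $(b_i,\zeta_i)_{i\notin S}$. Let $D_l'$ be the value of
$D_l$ when all the $b_i$ equal one. For $T\subset S^c$, let $F_T$ be the sum of
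\[
PD'_{k-1}\Pi_{j_{k-1}}\cdots PD'_0\Pi_{j_0}U_0
\]
over all paths $(j_0,\dots,j_{k-1})$ whose set of indices outside $S$ is
exactly $T$. Then $U_k=\sum_T\bigl(\prod_{i\in T}b_i\bigr)F_T$.

As a polynomial in $(\zeta_i)_{i\notin S}$, $F_T$ contains only monomials whose
set of variables is $T$. The phases being independent and uniform, the $F_T$
are orthogonal in mean square. Therefore
\begin{equation}\label{orth}
\E|U_k|^2=\sum_Tq^{|T|}\,\E|F_T|^2,\qquad
\sum_T\E|F_T|^2=\E\Bigl|\sum_TF_T\Bigr|^2\le R^{2k}|U_0|^2 .
\end{equation}

Let $\ell\le7m$. Classify the paths with $|T|=\ell$ according to the times
$k_1<\dots<k_\ell$ at which a new index outside $S$ appears, and to the indices
$i_1,\dots,i_\ell$ appearing at those times. The sum over one class is
$E_{k-1}\cdots E_0U_0$, where
\[
E_l=\begin{cases}
PD_l'\Pi_{i_a}&\text{if }l=k_a,\\
PD_l'\Pi_{S\cup\{i_a:\,k_a<l\}}&\text{otherwise.}
\end{cases}
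\]
Every set appearing here has at most $9m$ elements, and $D_l'$ commutes with
the coordinate projections. A step of the second kind thus multiplies the
squared norm by at most $R^2h$. The same holds for a step of the first kind
after summing over the new index, since
$\sum_i|PD_l'\Pi_iz|^2\le R^2h|z|^2$. By induction on the number of steps, for
fixed times,
\[
\sum_{i_1,\dots,i_\ell}|E_{k-1}\cdots E_0U_0|^2\le(R^2h)^k|U_0|^2 .
\]
There are $\binom k\ell$ choices of times, and each $F_T$ is the sum of
$\ell!\binom k\ell$ classes. The Cauchy--Schwarz inequality gives
\[
\sum_{|T|=\ell}|F_T|^2\le\ell!\binom k\ell^2(R^2h)^k|U_0|^2
\le\frac{k^{2\ell}}{\ell!}(R^2h)^k|U_0|^2 .
\]
We use this bound for $\ell\le7m$, and the second part of \eqref{orth} for the
larger sets. The result is
\[
\E|U_k|^2\le R^{2k}|U_0|^2\bigl(e^{qk^2}h^k+q^{7m+1}\bigr).
\]
Since $qk^2\le1$, it remains to integrate over the conditioning variables.
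\end{proof}

\subsection{Proof of Proposition \ref{game}}\label{pgame}

By homogeneity we may take $v=1$, and we may assume $\sigma>0$. We will show
that a player who knows $\xi$ can keep the payoff close to $\ip x{A\theta}$,
whatever the other player does.

Let $r=\lceil\max\{8,\gamma^{-2},\eps^{-1/m}\}\rceil$ and $N_j=2^jr$. Divide
the rounds into the periods $J_0=\{0,\dots,N_0-1\}$ and
$J_j=\{N_{j-1},\dots,N_j-1\}$ for $j\ge1$. In period $j$ we use the
perturbations of Section \ref{pert} with $N=N_j$. By Lemma \ref{decay},
$\int|U_k|^2d\rho\le g_j\sigma^2$ for $k\in J_j$, where
\[
g_0=e^2,\qquad g_j=e^3h^{N_j/2}+e^2N_j^{-14m-2}\quad(j\ge1).
\]
Set
\[
\lambda_j=\sqrt{\frac m{N_jg_j\sigma^2}},\qquad
a_j=\min\{6m,\ 12(j+1)(j+2)\},\qquad\mu_j=N_j^{-1-a_j}.
\]

\medskip\noindent\emph{Inequalities valid for all scenarios.}
Fix $j$ and drop it from the notation. Define
\[
z_{k,i}=\lambda\ip{U_{k,i}}{\xi_i},\qquad
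Z_i=\sum_{k\in J}|z_{k,i}|^2,\qquad
y_i=\mu\sum_{k\in J}(1-D_{k,i})z_{k,i}.
\]
Consider the three families of functions
\[
f_i=1+Z_i\qquad\text{and}\qquad
f_i=\frac{1+|1\pm y_i|^2}2=1\pm\operatorname{Re}y_i+\frac{|y_i|^2}2 .
\]
Let $\bar f_i(\omega)$ be the expectation of $f_i$ with respect to $\xi_i$.
Separating real and imaginary parts gives
$\E|z_{k,i}|^2\le\lambda^2|U_{k,i}|^2$. Moreover $\E y_i=0$ and
$|y_i|^2\le9N\mu^2Z_i\le2Z_i$. Hence, for each family and each scenario,
\[
\int\sum_i\log\bar f_i\,d\rho\le\lambda^2\sum_{k\in J}\int|U_k|^2d\rho\le m .
\]
By independence, $\int\prod_i(f_i/\bar f_i)\,d\pi$ has expectation one. It is
therefore at most $N^{3m}$ with probability at least $1-N^{-3m}$. In that case
the entropy inequality
$\int\phi\,d\rho\le\mathcal K(\rho,\pi)+\log\int e^\phi d\pi$ gives, for all
scenarios at once,
\[
\int\sum_i\log f_i\,d\rho\le m+(m+8m\log N)+3m\log N\le12m\log N .
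\]
Lemma \ref{sub} applies to each $\log f_i$. From now on, $z_{k,i}$, $Z_i$ and
$y_i$ denote the real values taken at the point \eqref{center}, so that
\[
z_{k,i}=\lambda\ip{u_{k,i}}{\xi_i},\qquad
y_i=\mu\sum_{k\in J}\mathbf 1(i\notin S_k)z_{k,i}.
\]
We have obtained
\begin{equation}\label{key}
\sum_i\log(1+Z_i)\le12m\log N,\qquad
\sum_i\log\bigl(1\pm y_i+y_i^2/2\bigr)\le12m\log N .
\end{equation}
These inequalities hold for all periods and all scenarios outside an event of
probability at most $3\sum_jN_j^{-3m}\le r^{-m}\le\eps$. We assume from now on
that they hold.

\medskip\noindent\emph{A strategy.}
Call observation $i$ \emph{large} in round $k\in J_j$ if
$|z_{k,i}|>N_j^{a_j}$. In that case $\log(1+Z_i)>2a_j\log N_j$. By \eqref{key},
fewer than $6m/a_j$ observations are large during period $j$. In particular
there is none when $a_j=6m$. In any scenario, the number of observations that
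are ever large is thus at most
\[
\sum_{j\ge0}\frac m{2(j+1)(j+2)}=\frac m2 .
\]

The strategy is to delete in round $0$ the components where $Y'$ differs from
$Y$, and to delete in each round the observations that are large in that round.
The vector $u_k$ depends only on the earlier rounds, so either player can
follow this rule. The rule never exceeds the budget. Indeed, a legal play up to
round $k-1$ can be continued without further deletion into a scenario with the
same $u_0,\dots,u_k$. At most $m/2$ observations are therefore large up to
round $k$, and at most $m/2$ are corrupted.

\medskip\noindent\emph{The payoff.}
Consider a play in which one player follows the strategy. The corrupted
components receive no weight, so by \eqref{unb} the payoff is
\[
\ip x{A\theta}+\sum_{j\ge0}W_j,\qquad
W_j=\sum_{k\in J_j}\ip{(I-\Pi_{S_k})u_k}\xi .
\]
Fix $j$ again, and note that $W_j=(\lambda\mu)^{-1}\sum_iy_i$. Large
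observations have been deleted, so $|y_i|\le1$. Also
$y_i^2\le\mu^2NZ_i\le Z_i$, whence $y_i^2\le\min(1,Z_i)\le2\log(1+Z_i)$. For
$|y|\le1$ we have $y\le\log(1+y+y^2/2)+y^2/6$. Together with \eqref{key}, this
gives $|\sum_iy_i|\le16m\log N$, that is,
\[
|W_j|\le16\,\sigma\sqrt m\,\sqrt{g_j}\,N_j^{3/2+a_j}\log N_j .
\]
Since $a_0\le24$, we have $|W_0|\le Cr^{26}\sigma\sqrt m$.

For $j\ge1$ we use $h\le e^{-\gamma}$ and $\gamma N_j\ge\sqrt{N_j}$, which give
$\sqrt{g_j}\le5e^{-\sqrt{N_j}/4}+3N_j^{-7m-1}$. We also have
$a_j\le12(\log_2N_j)^2$ and $a_j\le6m$. Hence
\[
\sqrt{g_j}\,N_j^{3/2+a_j}\log N_j
\le5N_j^{2+12(\log_2N_j)^2}e^{-\sqrt{N_j}/4}+3N_j^{-1/2}\log N_j .
\]
The first expression is summable over all integers, and the second is summable
along $N_j=2^jr$ uniformly in $r\ge8$. It follows that
$\sum_j|W_j|\le Cr^{26}\sigma\sqrt m$.

By following the strategy, the first player keeps the payoff below
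$\ip x{A\theta}+Cr^{26}\sigma\sqrt m$. In the same way, the second keeps it
above $\ip x{A\theta}-Cr^{26}\sigma\sqrt m$. Stopping the game at round $K$
changes all payoffs by a quantity that tends to zero uniformly, so
$T_m(PA^*x,Y')$ lies between these two numbers. As
$r\le9\gamma^{-2}\eps^{-1/m}$, this is the announced bound. The statement on
$\widehat a$ follows by comparing it with the candidate $a=A\theta$ and using
the triangle inequality. \qed

\subsection{Proof of Lemma \ref{plaus}}\label{pplaus}

Let $x=\eta/\sigma$. Since $\E\prod_i(1+\alpha^2x_i^2)\le e^{2L}$, the first
condition defining $\mathcal C$ fails with probability at most $\eps$. Fix a
sign, and put $z_i=\pm2\alpha x_i+\alpha^2x_i^2$ and
$\phi(t)=\sum_i\log(1+tz_i)$, which is the left-hand side of \eqref{typ}.

We have $\E|\sum_iz_i|\le2\alpha+\alpha^2\le4L$. With probability at least
$1-\eps$, therefore, $\phi(t)\le t\sum_iz_i\le L$ for all $t\le\eps/4$. At most
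$4L^2$ of the points $t_j=(\eps/4)(1+1/L)^j$, $j\ge0$, lie below one, and
$\E e^{\phi(t)}\le e^{2tL}$. With probability at least $1-\eps$ we thus have
$\phi(t_j)\le2t_jL+L+2\log(2L)$ at all these points. The function $\phi$ is
concave and vanishes at zero. For $t_j\le t\le t_{j+1}$ and $t<1$, this gives
$\phi(t)\le(t/t_j)\phi(t_j)\le2tL+L_1$. Taking both signs into account proves
the first statement.

For the second, we use only that $x/\tau$ and $x'/\tau'$ belong to the
symmetric set $\mathcal C$ and that $|x-x'|\le\delta(\tau+\tau')$. It is thus
enough to bound $\sum_i(x_i-x_i')$ from above when $\tau\ge\tau'$. Put
\[
a=\sqrt\delta,\qquad t=\min\Bigl\{\frac\tau{\tau+\tau'},1-a\Bigr\},\qquad
t'=\frac{t\tau'}\tau,\qquad
\lambda=\frac{2t\alpha}\tau=\frac{2t'\alpha}{\tau'} .
\]
Then $t\ge1/2$, $t+t'\le1$ and
$2\alpha(1-a)\le\lambda(\tau+\tau')\le2\alpha$. Define
\[
Q(z)=1-t+t\Bigl(1+\frac z{2t}\Bigr)^2,\qquad
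\widetilde Q(z)=1-t'+t'\Bigl(1-\frac z{2t'}\Bigr)^2 .
\]
We claim that $Q\widetilde Q\ge1$; this is a dual form of the Hellinger bound
of \cite{Nis}. Since $\widetilde Q(z)=1-z+z^2/(4t')$ decreases with $t'$, it
suffices to treat $t'=1-t$. The Cauchy--Schwarz inequality then gives
\[
\sqrt{Q\widetilde Q}\ge t\Bigl(1+\frac z{2t}\Bigr)
+t'\Bigl(1-\frac z{2t'}\Bigr)=1 .
\]

Let $y=\lambda x$, $y'=\lambda x'$ and $G(z)=z-\log Q(z)$. By the claim and
\eqref{typ},
\begin{align*}
\sum_i(y_i-y_i')
&\le\sum_i\log Q(y_i)+\sum_i\log\widetilde Q(y_i')
+\sum_i\bigl[G(y_i)-G(y_i')\bigr]\\
&\le4L_1+\sum_i|G(y_i)-G(y_i')| .
\end{align*}
We have $Q\ge a$, $0\le Q''\le1$ and $(Q')^2\le2Q''Q$. It follows that
$|G''|\le1/a$ and $|G'|\le1+\sqrt{2/a}\le2/a$. As $G'(0)=0$, we get
$|G'(z)|\le(2/a)\min(|z|,1)$. The first condition defining $\mathcal C$,
together with $\lambda\le2\alpha/\tau$, gives $\sum_i\min(y_i^2,1)\le24L$.
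Finally $|y-y'|\le2\alpha\delta$. Thus
\[
\sum_i|G(y_i)-G(y_i')|
\le\frac2a\sqrt{24L}\,|y-y'|+\frac{|y-y'|^2}{2a}\le C\sqrt\delta\,L .
\]
Dividing by $\lambda$ gives the result, with
$\kappa=(L_1/L+C\sqrt\delta)/(1-\sqrt\delta)$. \qed

\subsection{Proof of Proposition \ref{two}}

Suppose that $\mathbb P_+$ and $\mathbb P_-$ in $\mathcal A_1$ have parameters
$\theta$ and $-\theta$, and that the mass of $\mathbb P_+\wedge\mathbb P_-$
exceeds $2\eps$. Any estimator $T$ then satisfies
$\mathbb P_+(T\le0)+\mathbb P_-(T\ge0)>2\eps$, which implies
$\Delta(\theta/|\theta|)\ge|\theta|$. It remains to build such pairs. Write
$\theta_i=|\theta_i|e_i$ with $e_i$ a unit vector.

In the first case, let $\xi_i$ be $e_i$ times a variable with density
$f(x)=(2/\pi)(1+x^2)^{-2}$, whose variance is one. The convolution formula for
Cauchy densities gives $\int\sqrt{f(x-a)f(x+a)}\,dx=(1+a^2)^{-1}$. The
Hellinger affinity of $\mathbb P_+$ and $\mathbb P_-$ is therefore
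$e^{-\mathcal I(\theta)}$. The mass of their minimum is at least half the
square of the affinity, hence at least $\sqrt\eps/2>2\eps$.

In the second case, write $|\theta_i|=\sinh a_i$ and let
$Y_i=\varsigma_i\cosh(a_i)e_i$. Here the $\varsigma_i$ are independent signs,
with probability function $e^{\pm a_i\varsigma_i}/(2\cosh a_i)$ under
$\mathbb P_\pm$. Then $Y_i$ has mean $\pm\theta_i$ and variance one. Writing
$\E_0$ for the expectation over uniform signs, the mass of the minimum is
\[
\prod_i(\cosh a_i)^{-1}\;\E_0\,e^{-|\sum_ia_i\varsigma_i|}
\ge e^{-\mathcal I(\theta)/2-|\theta|}>2\eps,
\]
by Jensen's inequality and $a_i\le|\theta_i|$. \qed

\subsection{Proof of Proposition \ref{plug}}

Put $b=\eps^{1/4}/4$ and $q=b^2/k$. Draw independent uniform signs
$\varsigma_j$ and independent Bernoulli variables $B_{j,a}$ of parameter $q$,
and let $Y_{j,a}=\varsigma_jB_{j,a}/\sqrt q$. Given the signs, this is a
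distribution in $\mathcal A_1$ with $\beta=b\varsigma$. Let
$e=\widehat\beta-\beta$. Let $O$ be the set of groups containing a non-zero
observation, and let $B=\{j:|e_j|>\Delta\}$. We consider five events.
\begin{enumerate}
\item $|O|\le8b^2p$. By Markov's inequality this fails with probability at
most $1/8$.
\item $|B|\le8\eps p$. By the hypothesis applied to the coordinate vectors,
this also fails with probability at most $1/8$.
\item $|\ip\varsigma e|\le\Delta\sqrt p$. By the hypothesis applied given
$\varsigma$, this fails with probability at most $\eps$.
\item $|e|\le2\Delta\sqrt p$. Let $\varsigma'$ be an independent vector of
uniform signs. Given $e$, the Paley--Zygmund inequality shows that
$|\ip{\varsigma'}e|\ge|e|/2$ with probability at least $3/16$. By the
hypothesis applied to $c=\varsigma'/\sqrt p$, the event fails with probability
at most $16\eps/3$.
\item $|\sum_{j\notin O}\varsigma_j\widehat\beta_j|\le3|\widehat\beta|$. Given
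$Y$, the signs outside $O$ are still independent and uniform, so this fails
with probability at most $1/9$.
\end{enumerate}
As $\eps\le1/20$, the five events occur together with positive probability.
When they do,
\begin{align*}
b\,(p-|O|)
&=-\ip\varsigma e+\sum_{j\in O}\varsigma_je_j
+\sum_{j\notin O}\varsigma_j\widehat\beta_j\\
&\le\Delta\sqrt p+\Delta|O|+\sqrt{|B|}\,|e|+3(2\Delta+b)\sqrt p .
\end{align*}
Dividing by $p$ gives
\[
b\Bigl(1-8b^2-\frac3{\sqrt p}\Bigr)
\le\Delta\Bigl(\frac7{\sqrt p}+8b^2+2\sqrt{8\eps}\Bigr).
\]
Since $8b^2=\sqrt\eps/2$ and $p\ge50/\eps$, the left-hand side is at least
$3b/4$ and the right-hand side is at most $7.5\,\Delta\sqrt\eps$. Hence
$\Delta\ge b/(10\sqrt\eps)=\eps^{-1/4}/40$. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{iff}}\label{pmain}

\emph{Upper bounds.} Let $s$ achieve the minimum defining $\Lambda$. If
$s\le8$, then $L\le9\Lambda$, and Chebyshev's inequality for least squares
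gives $\Delta(u)\le e^{L/2}\le e^{5\Lambda}$ when $|u|=1$. Otherwise let
$m=\min\{\lfloor s/9\rfloor,\lceil L\rceil\}$. Then $m\le2L$,
$L/m\le\max(1,18\Lambda)$ and $1-h(9m)\ge e^{-\Lambda}$. Proposition \ref{game}
with $Ay=\ip uy$ gives $M\le Ce^{C\Lambda}$.

If $\Lambda\le1/72$, then $h(s)\le\Lambda$ and
$(L+\log3)/s\le4\Lambda\le1/18$. Proposition \ref{known} at level $\eps/3$
gives the upper bound in \eqref{fine}. For $1/72<\Lambda\le1$, that bound
follows from \eqref{coarse}.

\medskip\noindent\emph{Lower bounds.} Now let $s=\lceil2L/\Lambda\rceil-1$.
Since $L/(s+1)\le\Lambda/2$, the definition of $\Lambda$ forces $h(s)\ge h_0$,
where $h_0=1-e^{-\Lambda/2}$. Choose a unit vector $u\in V$ and a set $S$ with
$|S|\le s\le2L/\Lambda$ and $|\Pi_Su|^2=h(s)$. Let
$\theta=\kappa\sqrt{2L}\,u$ with $\kappa>0$. We use the concavity of the
logarithm on $S$ and the inequality $\log(1+x)\le x$ outside $S$. The resulting
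bound is non-increasing in $h(s)$, so that
\begin{equation}\label{info}
\frac{\mathcal I(\theta)}{2L}\le
\frac{\log(1+\kappa^2h_0\Lambda)}\Lambda+\kappa^2(1-h_0).
\end{equation}
For $\kappa=e^{\Lambda/20}$, the right-hand side tends to $1/10$ as
$\Lambda\to\infty$. Once $\Lambda$ exceeds a numerical constant we thus have
$\mathcal I(\theta)\le L/4$, and Proposition \ref{two} gives
$M\ge e^{\Lambda/20}$. For any $\Lambda$, the choice $\kappa^2=1/8$ gives
$\mathcal I(\theta)\le|\theta|^2=L/4$ and hence $M^2\ge1/8$. This proves
\eqref{coarse}.

Put $\nu=\min(\Lambda,1)^3/1000$. We have $x-\log(1+x)\ge x^2/(2+2x)$ for
$x\ge0$, and $h_0\ge\min(\Lambda,1)/3$. For $1/4\le\kappa^2\le2$, inequality
\eqref{info} therefore implies
\[
\frac{\mathcal I(\theta)}{2L}\le
\kappa^2-\frac{h_0^2\Lambda}{32(1+2\Lambda)}\le\kappa^2-\nu .
\]
If $L\ge16$, take $\kappa^2=1+\nu-3/\sqrt L$. Then
$\mathcal I(\theta)/2+|\theta|\le L-\sqrt L<L-\log2$, and Proposition \ref{two}
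gives $M\ge\kappa$. If $L<16$, the lower bound in \eqref{fine} is negative for
$C$ large enough.

\medskip\noindent\emph{The corollary.} By the theorem, $M$ is bounded if and
only if $\Lambda$ is bounded, and $M\to1$ if and only if $\Lambda\to0$.

If $\Lambda\le B$, the minimizer $s$ satisfies $s\ge\lfloor L/(2B)\rfloor$ and
$h(s)\le1-e^{-B}$. Conversely, $h(\lfloor cL\rfloor)\le1-c$ implies
$\Lambda\le1/c+\log(1/c)$.

If $\Lambda\to0$, the minimizer satisfies $s/L\to\infty$ and $h(s)\to0$, so
$h(\lceil L\rceil)\to0$. Conversely, assume that $h(\lceil L\rceil)\to0$, and
let $k=\lceil h(\lceil L\rceil)^{-1/2}\rceil$. By subadditivity
$h(k\lceil L\rceil)\le kh(\lceil L\rceil)\to0$, and the choice
$s=k\lceil L\rceil$ shows that $\Lambda\to0$.

The estimators used for \eqref{coarse} do not involve $v$. For the exact
constant without $v$, use Proposition \ref{unknown} at level $\eps/6$. \qed

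\section{Conclusion}

In a linear model, heavy tails cost at most a constant factor at confidence
level $1-\eps$ exactly when the design can lose a number of observations
proportional to $\log(\eps^{-1})$ while keeping a fixed share of its
information. They cost nothing to first order exactly when the share lost
tends to zero. The variance need not be known, but in general the contrast has
to be specified before the outliers are dealt with.

Several questions remain open. The constants produced by our proof of
Proposition \ref{game} are far too large for numerical use, and the powers in
the upper and lower bounds of Theorem \ref{main} do not match. The value of the
game can be approximated by exhaustive search, but we know of no algorithm
polynomial in both $n$ and $m$. Finally, Theorem \ref{main} concerns the least
favourable contrast of a design. When the leverage condition fails, some
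particular contrasts may still have sub-Gaussian estimators, and we have not
characterized them.

\end{document}
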